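# Approximating the All-Product Convex Hull in Quick-Commerce Assortment Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quick commerce, personalized online assortments are drawn from the assortment of a local store. The strength of an integer program for this problem depends on how well it describes the convex hull that links assortment decisions to multinomial logit choice probabilities. Chen, He, Rong and Wang described this hull exactly for one product and showed that it is intractable for all products together. We describe the all-product hull to any prescribed accuracy. For an unconstrained online segment with $n$ products, an explicit linear system of size $O(n\epsilon^{-3}\log(1/\epsilon))$ has accuracy $1-\epsilon$ at every fractional assortment and for every nonnegative revenue vector. We obtain the same accuracy for the offline segment and under matroid constraints. By comparison, the single-product hulls have worst-case accuracy exactly $1/2$ online and zero offline, and all $k$-product hulls together do not improve on $1/2$ when $k=o(n)$. For online segments with arbitrary downward-closed constraints whose hull has a compact formulation, we reach $3/4-\epsilon$. The constant $3/4$ is optimal under the Small Set Expansion Hypothesis. Size growing as a power of $1/\epsilon$ is necessary unconditionally.

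**Key words:** quick commerce; assortment optimization; multinomial logit model; convexification; extended formulations

## 1. Introduction

A quick-commerce retailer fills online orders from the shelves of a nearby store. It may show different products to different online consumers, but it must stock everything that it shows. The store assortment therefore couples the walk-in consumers with all the online segments.

Chen, He, Rong and Wang (2026) formulate this problem as an integer program, with a multinomial logit (MNL) model for each segment. Its main nonconvexity is the relation between the stocking decisions and the choice probabilities of a segment. Their Theorem 5 gives the convex hull of this relation when a single stocking decision is retained and there are no operational constraints. Their Proposition 3 shows that separation is NP-hard when all stocking decisions are retained. Their formulation accordingly treats the products one at a time.

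This leaves two questions. How much is lost by treating the products separately, and how close can a small formulation come to the all-product hull? We answer both. We say that a relaxation has *accuracy* $\rho$ if each of its points can be matched by a point of the true hull with the same stocking vector and at least $\rho$ times every purchase probability.

### 1.1. Contribution

1. **All products at once.** Our main result, Theorem 2, gives explicit linear relaxations of accuracy $1-\epsilon$ for the online and offline hulls. It covers unconstrained assortments, cardinality constraints and matroid constraints. In the first two cases the size is polynomial in $1/\epsilon$, and for online segments it is linear in $n$, whatever the preference weights. The inequalities of Chen et al. can be added, so their exact single-product description is retained.

2. **The loss in existing relaxations.** The relaxation of Chen et al. has worst-case accuracy exactly $1/2$ online. Offline, its accuracy can be arbitrarily close to zero with only two products. The $k$-product hierarchy of He, Liu and Tawarmalani (2023) has worst-case accuracy at most $\frac12+\frac12\sqrt{(k+1)/n}$ (Proposition 1).

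3. **A threshold for general constraints.** Consider an online segment with any downward-closed feasible family. A constant number of copies of the hull of that family gives accuracy $0.74-\epsilon$, and polynomially many copies give $3/4-\epsilon$. Under the Small Set Expansion Hypothesis, exceeding $3/4$ is NP-hard, already for the two-stage Luce model (Theorem 4).

4. **A lower bound on size.** Accuracy $1-\epsilon$ requires size $\epsilon^{-\Omega(1)}$, with no complexity assumption (Theorem 3).

### 1.2. Literature Review

Our work is closest to the convexification literature for MNL and other fractional programs, which builds on the transformation of Charnes and Cooper (1962). Şen et al. (2018) give conic relaxations. He et al. (2023) relate the all-product hull to the Boolean quadric polytope and introduce the $k$-product hierarchy. Chen et al. (2026) describe the single-product hull in the original variables and separate it by sorting.

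El Housni and Hennebelle (2026) study the largest MNL revenue attainable under bounds on the availability probabilities of products, which they call the magician benchmark. This is the maximum revenue over our online hull at a fixed stocking vector. They show that a simple linear program is within a factor of two of it, without constraints or with a cardinality constraint. In the unconstrained case, the guarantee of $1/2$ in Proposition 1(b) also follows from their work. Their main result concerns independent availabilities, where $1/2$ is tight. Our results concern the description of the benchmark itself.

Conditioning on the MNL denominator is a standard device. Feldman and Topaloglu (2015) and Kunnumkal and Martínez-de-Albéniz (2019) use it to compute upper bounds. Désir et al. (2022), Fata et al. (2019) and Chen, Golrezaei and Susan (2022) obtain approximation schemes from knapsack subproblems. The last two allow an additional linear term in the objective. These algorithms treat one objective at a time. We give one explicit polyhedron that serves all objectives and can be placed inside an integer program.

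We also borrow tools from combinatorial optimization:

- Our formulations use disjunctive programming (Balas 1998), in the spirit of the approximate formulations of Bienstock (2008).
- The separation of large and small items is due to Ibarra and Kim (1975), and the flow description of a dynamic program to Martin et al. (1990).
- Our rounding steps use sorted prefix sums (Shmoys and Tardos 1993), class counts with matroid intersection (Hassin and Levin 2004), and shifted grids (Hochbaum and Maass 1985).
- Proposition 1(c) parallels the Sherali–Adams gap for knapsack of Karlin et al. (2011).
- Theorem 3 uses a subset-sum encoding, as do Pokutta and Van Vyve (2013). It rests on the extension by Braun and Pokutta (2015) of Rothvoss's lower bound for matchings. Theorem 4 rests on Manurangsi (2017).

### 1.3. Organization

Section 2 defines the hulls and evaluates the existing relaxations. Section 3 reduces the problem to assortments of nearly equal total weight. Section 4 presents the main theorem, and Section 5 the lower bounds. Section 6 gives applications, and Section 7 concludes. The proofs for Sections 2–5 are in the e-companion.

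## 2. Model

### 2.1. Formulation

Let $N=\{1,\dots,n\}$ be the set of products. Segment $0$ is offline and segments $1,\dots,m$ are online. Segment $i$ has arrival probability $\alpha_i$, revenues $r_{ij}\ge0$, preference weights $u_{ij}\ge0$, no-purchase weight $u_{i0}>0$ and feasible family $\mathcal F_i$. The quick-commerce assortment problem is

$$
\max\Big\{\sum_{i=0}^m\alpha_i\frac{\sum_{j\in T_i}r_{ij}u_{ij}}{u_{i0}+\sum_{j\in T_i}u_{ij}}\ \Big|\ T_i\in\mathcal F_i,\ T_i\subseteq T_0\ \text{ for all } i\Big\}.\tag{QAP}
$$

We assume that each $\mathcal F_i$ is nonempty and *downward closed*: subsets of feasible assortments are feasible. Cardinality and matroid constraints have this property. So does the two-stage Luce model of Echenique and Saito (2019), whose feasible assortments are the antichains of a partial order.

Until Section 6 we fix one segment and drop its index. Let $\chi_T$ be the incidence vector of $T$, and write $u(T)=\sum_{j\in T}u_j$ and $U(T)=u_0+u(T)$. We write $\operatorname{conv}(\mathcal F)$ for the hull of the incidence vectors. In the variables $(x,y_0,y)$, the offline and online sets are

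$$
\mathcal B=\Big\{\Big(\chi_T,\tfrac1{U(T)},\tfrac{\chi_T}{U(T)}\Big)\Bigm| T\in\mathcal F\Big\},\qquad
\mathcal B^{\le}=\Big\{\Big(\chi_S,\tfrac1{U(T)},\tfrac{\chi_T}{U(T)}\Big)\Bigm| T\in\mathcal F,\ T\subseteq S\subseteq N\Big\}.
$$

Here $x$ is the stocking vector and $u_jy_j$ is the purchase probability of product $j$. For $\mathcal F=2^N$, the hulls of these sets are the two that Chen et al. prove intractable. A *relaxation* of either set is a convex set containing it.

**Definition 1.** A relaxation $P$ has *accuracy* $\rho$ if, for every $(x,y_0,y)\in P$, the corresponding hull contains a point $(x,y_0',y')$ with $y'_j\ge\rho y_j$ for all $j\in N$. The accuracy is *two-sided* if this point can be chosen with $\rho y_j\le y'_j\le y_j/\rho$ for all $j\in\{0\}\cup N$.

The vector $x$ is reproduced exactly, which matters because all segments share it. At every $x$ and for all nonnegative revenues, a relaxation of accuracy $\rho$ overstates the revenue attainable in the hull by a factor of at most $1/\rho$. Adding valid constraints preserves accuracy.

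### 2.2. Product-by-product relaxations

Each of the two inequality families of Chen et al. can be written as one piecewise linear constraint for each product $j$:

$$
x_j\ge(u_0+u_j)y_j+\sum_{i\in N\setminus j}u_i\max\{0,\,y_i+y_j-y_0\},\tag{Over}
$$

$$
x_j\le(u_0+u_j)y_j+\sum_{i\in N\setminus j}u_i\min\{y_i,y_j\}.\tag{Under}
$$

For an online segment, the continuous relaxation of their formulation CH consists of (Over) and

$$
x\in[0,1]^n,\quad y\in y_0\operatorname{conv}(\mathcal F),\quad u_0y_0+u^\top y=1,\quad (u_0+u^\top x)\,y_0\ge1 .
$$

For an unconstrained offline segment, it also contains (Under).

The *$k$-product relaxation* consists of the points that, for each set $I$ of $k$ products, agree with some point of the hull in the coordinates $(x_I,y_0,y)$. It is the intersection of all exact $k$-product hulls.

**Proposition 1.**

(a) *For every $M\ge2$, there is an unconstrained offline segment with two products on which CH has no accuracy above $2/M$.*

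(b) *On every online segment, CH has accuracy $1/2$. No larger constant holds for all segments, even when $\mathcal F=2^N$.*

(c) *For $1\le k<n$, there is an unconstrained segment with $n$ products on which the $k$-product relaxations of $\mathcal B$ and $\mathcal B^\le$ have no accuracy above $\frac12+\frac12\sqrt{(k+1)/n}$.*

Thus an exact description for two products, or for any $o(n)$ products, would still lose a factor of two. We use a disjunction on the total weight instead.

### 2.3. Preliminaries

The *size* of a linear extended formulation is its number of variables and constraints. Let $\sigma\ge n$ be the size of a given formulation of $\operatorname{conv}(\mathcal F)$.

For a polytope $C\subseteq[0,1]^n$, the constraint $\xi\in\lambda C$ stands for the homogenized formulation of $C$ together with $0\le\xi_j\le\lambda$. It forces $\xi=0$ when $\lambda=0$. The hull of a union of such polytopes has a formulation whose size is proportional to the sum of their sizes (Balas 1998).

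For nonnegative weights $\nu=(\nu_T)_{T\in\mathcal F}$, define

$$
\|\nu\|=\sum_T\nu_TU(T),\qquad X_j(\nu)=\sum_{T\ni j}\nu_TU(T),\qquad Y_j(\nu)=\sum_{T\ni j}\nu_T .
$$

We interpret $\nu_TU(T)$ as the probability of showing $T$.

**Lemma 1.** *If $x\in[0,1]^n$, $\|\nu\|\le1$ and $X(\nu)\le x$, then $(x,y_0',Y(\nu))\in\operatorname{conv}(\mathcal B^\le)$ for some $y'_0$.*

The next lemma splits assortments into lighter ones. Splitting raises the total probability $\|\nu\|$, because each part carries its own no-purchase weight. In return, a product needs to be shown less often to make the same sales.

**Lemma 2.** *Let $v_0\ge0$, $v\in v_0\operatorname{conv}(\mathcal F)$ and $L>0$. There are nonnegative weights $\mu$ on $\mathcal F$ with*

$$
Y(\mu)=v,\qquad \|\mu\|\le u_0v_0+\Big(1+\frac{u_0}L\Big)u^\top v,\qquad X_j(\mu)\le(u_0+h_j)v_j\quad(j\in N),
$$

*where $h_j=u_j$ if $u_j\ge L$, and $h_j=L+u_j^2/(4L)$ otherwise.*

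## 3. Reformulation framework

Fix $0<\epsilon\le1/2$, and set

$$
p=\lceil5/\epsilon\rceil,\qquad\delta=1/p,\qquad w_t=u_0(1+\delta)^t\quad(t=0,1,\dots).
$$

An assortment $T\in\mathcal F$ is at *level* $t$ if $w_t\le U(T)<w_{t+1}$.

**Definition 2.** A *cell* for level $t$ is a polytope $C_t\subseteq[0,1]^n$ that contains $\chi_T$ for every $T$ at level $t$.

- The cell is *narrow* if each of its points is a convex combination of vectors $\chi_T$ with $T\in\mathcal F$ and $(1-4\delta)w_t\le U(T)\le(1+5\delta)w_t$.
- The cell has *loss* $\kappa$ if each $\xi\in C_t$ admits nonnegative weights $\nu$ on $\mathcal F$ with $\|\nu\|\le1$, $X(\nu)\le\xi$ and $Y(\nu)=\xi/(\kappa w_t)$.

A narrow cell has loss $1+5\delta$: divide the convex multipliers by $(1+5\delta)w_t$.

For the offline segment, let $t$ range over a finite set that includes every nonempty level. Consider the system

$$
\begin{gathered}
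\lambda\ge0,\quad\sum_t\lambda_t=1,\quad \xi^t\in\lambda_tC_t,\quad x=\sum_t\xi^t,\quad u_0y_0+u^\top y=1,\\
\sum_t\frac{(\lambda_t,\xi^t)}{w_{t+1}}\le(y_0,y)\le\sum_t\frac{(\lambda_t,\xi^t)}{w_t}.
\end{gathered}\tag{Level-Off}
$$

For an online segment, all heavy assortments can share one copy of $\operatorname{conv}(\mathcal F)$. Put $\bar w=u_0(1+2p)$, and let $t$ range over the $O(p\log p)$ levels with $w_t<\bar w$. Consider the system

$$
\begin{gathered}
\lambda\ge0,\quad\lambda_\infty+\sum_t\lambda_t=1,\quad\xi^t\in\lambda_tC_t,\quad u_0y_0+u^\top y=1,\\
v_0\ge0,\quad v\in v_0\operatorname{conv}(\mathcal F),\quad u_0v_0+u^\top v=\lambda_\infty,\\
\sum_t\xi^t_j+\max\{\bar w,u_0+u_j\}\,v_j\le x_j\le1,\qquad 0\le y_j\le v_j+\sum_t\frac{\xi^t_j}{w_t}\qquad(j\in N).
\end{gathered}\tag{Level-On}
$$

The number of levels in (Level-On) depends on neither $n$ nor the preference weights. This is what makes linear size possible.

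**Theorem 1.** *The projections of (Level-Off) and (Level-On) onto $(x,y_0,y)$ are relaxations of $\mathcal B$ and $\mathcal B^\le$, respectively. If all cells are narrow, the first has two-sided accuracy $1-5\delta$. If all cells have loss $\kappa\ge1+\delta$, the second has accuracy $1/\kappa$.*

## 4. Convexification results

### 4.1. The all-product hull

Let $\ell=\log(2/\epsilon)$ and $\Lambda=1+\min\{n,\log_2(U(N)/u_0)\}$.

**Theorem 2.** *For $0<\epsilon\le1/2$, the cells can be chosen so that (Level-On) and (Level-Off) have the following accuracies and sizes. The offline accuracies are two-sided. Each system can be constructed in time polynomial in its size bound and the input length.*

| Feasible family | Accuracy | Online size | Offline size |
|---|---|---|---|
| Unconstrained | $1-\epsilon$ | $O(n\ell\epsilon^{-3})$ | $O(n\ell\epsilon^{-3}+n\Lambda\epsilon^{-2})$ |
| Cardinality | $1-\epsilon$ | $O(n\ell\epsilon^{-4})$ | $O(n\ell\epsilon^{-4}+n\Lambda\epsilon^{-3})$ |
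| Matroid | $1-\epsilon$ | $2^{O(\ell/\epsilon)}\sigma$ | $2^{O(\ell/\epsilon)}\Lambda\sigma$ |
| Downward closed | $0.74-\epsilon$ | $O(\sigma\ell/\epsilon)$ | no guarantee (see Theorem 4) |
| Downward closed | $3/4-\epsilon$ | $(n+1)^{O(1/\epsilon)}\sigma$ | no guarantee (see Theorem 4) |

**Remark 1.** Let $\mathcal F=2^N$, and add the linear constraints of CH to either system. By Theorem 5 of Chen et al., the projection onto $(x_j,y_0,y)$ is then exactly the single-product hull, for every $j$. The resulting relaxation is exact for each product and has accuracy $1-\epsilon$ for all products jointly.

The rest of this section constructs the cells.

### 4.2. Narrow cells

Fix a level $t$ and write $w=w_t$. Call product $j$ *small* if $u_j\le\delta w$, *large* if $\delta w<u_j<(1+\delta)w$, and *excluded* otherwise. Excluded products are fixed to zero. A large product has rounded weight

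$$
a_j=\lfloor u_j/(\delta^2w)\rfloor\in\{p,\dots,p^2+p\}.
$$

A set $G$ of large products is *admissible* if $a(G)\le p^2+p$. It then has at most $p+1$ members. Its *bucket* is $b=\lfloor a(G)/p\rfloor\in\{0,\dots,p+1\}$. In bucket $b$, we restrict the small products by

$$
\big(1-(b+3)\delta\big)w\ \le\ u_0+\sum_{j\text{ small}}u_j\zeta_j\ \le\ \big(1-(b-1)\delta\big)w.\tag{1}
$$

**Unconstrained assortments.** Number the large products $1,\dots,n_t$. Form a network with nodes $(j,a)$, where $0\le j\le n_t$ and $0\le a\le p^2+p$. From $(j-1,a)$, a *skip* arc leads to $(j,a)$, and a *take* arc leads to $(j,a+a_j)$ if that node exists. Keep only the nodes reachable from $(0,0)$.

Send one unit of flow from $(0,0)$ to the last layer. For a large product $j$, let $\xi_j$ be the flow on its take arcs. Let $f_b$ be the flow ending at nodes with $\lfloor a/p\rfloor=b$. On the small products, put $\xi=\sum_b\zeta^b$ with $\zeta^b\in f_bQ_b$, where $Q_b$ is the unit cube intersected with (1). The cell consists of all vectors $\xi$ obtained in this way.

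**Assortments of at most $K$ products.** Let each node also record the number $k\le\min\{K,p+1\}$ of products taken. Group the last layer by $(b,k)$. For that group, add the constraint $\sum_j\zeta_j\le K-k$ to $Q_b$.

**Matroids.** Enumerate the nonnegative integer vectors $(k_a)_{a=p}^{p^2+p}$ with $\sum_aak_a\le p^2+p$. For each one, form the polytope of all $\xi\in\operatorname{conv}(\mathcal F)$ such that

- $\xi$ vanishes on the excluded products;
- $\sum_{j\text{ large}:\,a_j=a}\xi_j=k_a$ for every $a$;
- the small coordinates satisfy (1) with $b=\lfloor\sum_aak_a/p\rfloor$.

The cell is the hull of the union of these polytopes.

All three constructions rely on the following rounding fact.

**Lemma 3.** *Let $\mathcal F$ be the independent sets of a matroid, and let $\xi\in\operatorname{conv}(\mathcal F)$. Let $N_0,N_1,\dots,N_d$ partition the ground set, with $\xi(N_i)$ an integer for $i\ge1$. If $u_j\le\Delta$ on $N_0$, then $\xi$ is a convex combination of vectors $\chi_T$, $T\in\mathcal F$, with*

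$$
|T\cap N_i|=\xi(N_i)\quad(i\ge1),\qquad\Big|u(T\cap N_0)-\sum_{j\in N_0}u_j\xi_j\Big|\le\Delta .
$$

**Proposition 2.** *The three constructions give narrow cells. Their sizes are $O(n_tp^2+np)$, $O(n_tp^3+np^2)$ and $2^{O(p\log p)}\sigma$, respectively.*

### 4.3. Cells for general constraints

For a general family, a point of moderate weight may be a mixture of very light and very heavy assortments. Online, the heavy ones can be split. Put $s=w_{t+1}-u_0$, and define the *plain cell*

$$
\{\xi\in\operatorname{conv}(\mathcal F)\mid u^\top\xi\le s,\ \ \xi_j=0\text{ whenever }u_j>s\}.
$$

For each set $G$ of large products with $u(G)\le s$, take the face of the plain cell on which $\xi_j=1$ for $j\in G$ and $\xi_j=0$ for the other large products. The *enumerated cell* is the hull of the union of these faces.

**Proposition 3.** *The plain cell has loss $1.35(1+\delta)$ and size $O(\sigma)$. The enumerated cell has loss $(\frac43+\delta)(1+\delta)$ and size $O((n+1)^{p+1}\sigma)$.*

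**Remark 2.** For the two-stage Luce model, $\sigma=O(n^2)$; see Remark 1 of Chen et al. A constant number of copies of the chain polytope therefore raises the worst-case online accuracy from $1/2$ to $0.74-\epsilon$.

## 5. Limits of convexification

The first result shows that the polynomial dependence on $1/\epsilon$ in Theorem 2 cannot be made subpolynomial.

**Theorem 3.** *There is a constant $c>0$ with the following property. For every sufficiently small $\epsilon>0$, there is an unconstrained segment with $O(\log^2(1/\epsilon))$ products on which every linear relaxation of $\mathcal B$ or $\mathcal B^\le$ with accuracy $1-\epsilon$ has size at least $\epsilon^{-c}$.*

The second result concerns general constraints. It uses the Small Set Expansion Hypothesis of Raghavendra and Steurer (2010). This states that for every $\eta>0$ there is $\theta>0$ for which the following cases are NP-hard to distinguish in a regular weighted graph: some set containing a $\theta$ fraction of the vertices has edge expansion at most $\eta$, or every such set has expansion at least $1-\eta$.

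**Theorem 4.** *Assume the Small Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$. Suppose the input consists of preference weights and a partial order of height two, whose antichains form $\mathcal F$. No polynomial-time algorithm constructs, for every such input,*

(a) *a linear relaxation of $\mathcal B^\le$ with a fixed accuracy $\rho>3/4$; or*

(b) *a linear relaxation of $\mathcal B$ with a fixed accuracy $\rho>0$.*

Under these assumptions, $3/4$ is the threshold for online segments with downward-closed constraints and a compact formulation of $\operatorname{conv}(\mathcal F)$. Offline, some further structure, such as that of a matroid, is needed for any guarantee.

## 6. Applications

### 6.1. Quick-commerce assortment planning

Problem (QAP) maximizes $\sum_i\alpha_i\sum_jr_{ij}u_{ij}y_{ij}$ over one set $\mathcal B$ and $m$ sets $\mathcal B^\le$ that share the vector $x$. Let $Z_{\rm hull}$ be the value obtained by replacing each set with its hull. This is the best bound available from convexifying the segments separately.

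Add the systems of Theorem 2 to CH. They are valid, so the formulation remains exact for binary $x$. Let $Z_{\rm level}$ be the value of its continuous relaxation.

**Corollary 1.** *Suppose $\mathcal F_0$ is a matroid. For any number of online segments,*

$$
Z_{\rm hull}\le Z_{\rm level}\le Z_{\rm hull}/\rho ,
$$

*where $\rho=1-\epsilon$ if all online families are matroids, and $\rho=3/4-\epsilon$ in general.*

*Proof.* The first inequality is validity. For the second, apply Definition 1 to each segment of an optimal solution. The resulting points have the same $x$, so together they are feasible for the problem defining $Z_{\rm hull}$. They retain a fraction $\rho$ of the objective. ∎

**Example 1.** Consider a front warehouse, so that $\alpha_0=0$, with capacity $K+1$ and one unconstrained online segment with $u_0=1$. There are $2K^2$ products of weight $1/K$ and revenue $1$, and one product of very large weight and revenue $0$.

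By concavity of $z/(1+z)$, both the optimum and $Z_{\rm hull}$ equal $(K+1)/(2K+1)$. The point in the proof of Proposition 1(b) gives the relaxation of CH a value of at least $K/(K+1)$. The integrality gap of CH therefore approaches at least $2$ as $K$ grows. The strengthened formulation has gap at most $1/(1-\epsilon)$.

### 6.2. Independent online demand

Suppose the online segments are unconstrained and have independent demands. Their revenue is then $c^\top x$ for some $c\ge0$. Chen et al. solve this variant exactly under precedence constraints. It is NP-hard under a cardinality constraint (Cao et al. 2023).

For any matroid constraint on the store, maximize the offline revenue plus $c^\top x$ over (Level-Off). Definition 1 leaves $c^\top x$ unchanged, so this linear program has integrality gap at most $1/(1-\epsilon)$.

## 7. Conclusion

The all-product hull is intractable to describe exactly, but small linear systems describe it to any accuracy under cardinality and matroid constraints. The useful disjunction is on the total preference weight. Convexifying a few products at a time cannot achieve the same effect.

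Several questions remain. The best exponent of $1/\epsilon$ for unconstrained online segments lies between a positive constant and $3$. The threshold $3/4$ is established only under the Small Set Expansion Hypothesis. Our guarantees are relative to the segment hulls, and $Z_{\rm hull}$ may still exceed the optimum of (QAP). Finally, we report no computations, and it remains to be seen whether a few coarse levels speed up branch-and-bound in practice.

---

# E-Companion

## EC.1. Proofs

### EC.1.1. Proof of Lemma 1

Draw $T$ with probability $\nu_TU(T)$, and assign the remaining probability to the empty set. Then $\Pr(j\in T)=X_j(\nu)$ and $\mathbb E[\chi_T/U(T)]=Y(\nu)$.

Start from $S=T$. For each $j\notin T$ with $X_j(\nu)<x_j$, add $j$ to $S$ with probability $(x_j-X_j(\nu))/(1-X_j(\nu))$. Then $\mathbb E\chi_S=x$, and the mean of $(\chi_S,1/U(T),\chi_T/U(T))$ is the required point. ∎

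### EC.1.2. Proof of Lemma 2

Write $(v_0,v)=\sum_{T\in\mathcal F}\pi_T(1,\chi_T)$ with $\pi\ge0$. Partition each $T$ at random as follows.

Each product with $u_j\ge L$ forms its own part. Lay out the other products as consecutive intervals $I_j$ of length $u_j$, with midpoints $c_j$. Cut the line at $\theta+L\mathbb Z$, where $\theta$ is uniform on $[0,L)$. Products whose midpoints lie in the same piece form a part.

An interval of length $z$ contains $z/L$ cuts in expectation. Each product set aside as a singleton satisfies $1\le u_j/L$. Hence the expected number of parts is at most $1+u(T)/L$.

Fix $j\in T$ with $u_j<L$, and let $\phi(z)=\max\{0,1-|z-c_j|/L\}$. Another product $i$ on the line shares the part of $j$ with probability $\phi(c_i)$. The function $\phi$ is convex on each side of $c_j$, so $u_i\phi(c_i)\le\int_{I_i}\phi$. Moreover, $\int_{\mathbb R}\phi=L$ and $\int_{I_j}\phi=u_j-u_j^2/(4L)$. The expected weight of the part containing $j$ is therefore at most

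$$
u_j+L-\Big(u_j-\frac{u_j^2}{4L}\Big)=h_j .
$$

For $u_j\ge L$, that weight is exactly $h_j$.

Put $\mu_A=\sum_T\pi_T\Pr(A\text{ is a part of }T)$. All parts are feasible by downward closure. Each product of $T$ lies in exactly one part, which gives $Y(\mu)=v$ and $X_j(\mu)\le(u_0+h_j)v_j$. The expected sum of $U(A)$ over the parts of $T$ is at most $u_0(1+u(T)/L)+u(T)$. Summing with weights $\pi_T$ gives the bound on $\|\mu\|$. ∎

### EC.1.3. Proof of Proposition 1

**Part (a).** Let $(u_0,u_1,u_2)=(1,M,M^2)$ and $\theta=1/(2+M+M^2)$. Take

$$
y_0=2\theta,\qquad y_1=y_2=\theta,\qquad x_1=(1+M)\theta,\qquad x_2=1-\theta .
$$

The normalization and the bounds hold. For product 1, (Over) is tight and (Under) is slack. For product 2, (Under) is tight and (Over) is slack. The conic constraint follows from $M^2(1-2\theta)\ge M$, which holds because $\theta\le1/8$ and $M\ge2$.

A point of $\operatorname{conv}(\mathcal B)$ with this $x$ comes from a random $T$ with $\mathbb E\chi_T=x$. It satisfies

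$$
y_1'\le\frac{\Pr(2\notin T)}{1+M}+\frac{\Pr(1\in T)}{1+M+M^2}=\frac{\theta}{1+M}+\frac{(1+M)\theta}{1+M+M^2}\le\frac2M\,y_1 .
$$

**Part (c).** Let $\gamma=\sqrt{(k+1)/n}$, $u_0=1$ and $u_j=\gamma$ for all $j\in N$. Take

$$
y_0=\frac\gamma{1+\gamma},\qquad y_j=\frac{y_0}{k+1},\qquad x_j=(1+\gamma)y_j=\frac{\gamma}{k+1}.
$$

Then $u^\top y=1/(1+\gamma)$ and $u^\top x=1$.

Given a set $I$ of $k$ products, put weight $y_0/(k+1)$ on each singleton in $I$ and on $N\setminus I$. These weights $\nu$ sum to $y_0$. They satisfy $Y(\nu)=y$, $\|\nu\|=1$ and $X_j(\nu)=x_j$ for $j\in I$. The probabilities $\nu_TU(T)$ thus define a point of $\operatorname{conv}(\mathcal B)$ that agrees with ours on $(x_I,y_0,y)$. Since $\mathcal B\subseteq\mathcal B^\le$, our point lies in both $k$-product relaxations.

A point of either hull with stocking vector $x$ comes from a random pair $T\subseteq S$ with $\mathbb Eu(S)=1$. Jensen's inequality gives

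$$
u^\top y'\le\mathbb E\,\frac{u(S)}{1+u(S)}\le\frac12 .\tag{2}
$$

Hence $\rho\le(1+\gamma)/2$.

The same point satisfies the lifted level-$k$ reformulation-linearization system used by He et al. Set every linearized monomial of degree at least two to zero. The linking equations become $x_j=(u_0+u_j)y_j$. The nontrivial inequalities become $y_j\ge0$ and $\sum_{j\in J}y_j\le y_0$ for $|J|=k+1$.

**Part (b).** Let $(x,y_0,y)$ satisfy the online constraints of CH. By (Over), $x_j\ge(u_0+u_j)y_j$. Apply Lemma 2 to $(y_0,y)$ with $L=u_0$. This gives $\|\mu\|\le2$ and $X_j(\mu)\le2(u_0+u_j)y_j\le2x_j$. Lemma 1, applied to $\mu/2$, proves accuracy $1/2$.

For sharpness, take the point of part (c) with $k=1$. It satisfies (Over) with equality. Add a product with $x_{n+1}=1$, $y_{n+1}=0$ and $u_{n+1}\ge1/y_0$. Then (Over) still holds, and so does the conic constraint. Bound (2) still applies to the sales of the first $n$ products. Let $n\to\infty$. ∎

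### EC.1.4. Proof of Theorem 1

**Offline.** For $T$ at level $t$, the corresponding point of $\mathcal B$ is feasible with $\lambda_t=1$ and $\xi^t=\chi_T$. Thus the projection is a relaxation.

Now take any feasible solution, and put $(\bar y_0,\bar y)=\sum_t(\lambda_t,\xi^t)/w_t$. Draw $t$ with probability $\lambda_t$. Then draw $T$ from the decomposition of $\xi^t/\lambda_t$ given by narrowness. The resulting point of $\operatorname{conv}(\mathcal B)$ has stocking vector $x$. For $j\in\{0\}\cup N$,

$$
\frac{\bar y_j}{1+5\delta}\le y_j'\le\frac{\bar y_j}{1-4\delta},\qquad\frac{\bar y_j}{1+\delta}\le y_j\le\bar y_j .
$$

Since $(1+\delta)(1-5\delta)\le1-4\delta$, it follows that $(1-5\delta)y_j\le y'_j\le y_j/(1-5\delta)$.

**Online.** Consider the point of $\mathcal B^\le$ given by $T\subseteq S$. If $U(T)<\bar w$, the level $t$ of $T$ is present, and we take $\lambda_t=1$ and $\xi^t=\chi_T$. Otherwise take $\lambda_\infty=1$ and $(v_0,v)=(1,\chi_T)/U(T)$. This is feasible because $\max\{\bar w,u_0+u_j\}\le U(T)$ for $j\in T$. In both cases the remaining auxiliary variables are zero.

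Now take any feasible solution. For each $t$ with $\lambda_t>0$, let $\nu^t$ be the weights that Definition 2 provides for $\xi^t/\lambda_t$. Apply Lemma 2 to $(v_0,v)$ with $L=pu_0$. Since $\bar w=u_0+2L$, the resulting weights satisfy

$$
\|\mu\|\le(1+\delta)\lambda_\infty,\qquad X_j(\mu)\le\max\{\bar w,u_0+u_j\}\,v_j .
$$

Put $\nu=\sum_t\lambda_t\nu^t+\mu/(1+\delta)$. Then $\|\nu\|\le1$ and $X(\nu)\le x$. Moreover,

$$
Y(\nu)=\sum_t\frac{\xi^t}{\kappa w_t}+\frac v{1+\delta}\ge\frac y\kappa .
$$

Lemma 1 completes the proof. ∎

### EC.1.5. Proof of Lemma 3

Order $N_0$ so that $u_{(1)}\ge\dots\ge u_{(q)}$, and put $u_{(q+1)}=0$. Let $A_i$ consist of the first $i$ products in this order. The sets $A_1,\dots,A_q,N_1,\dots,N_d$ form a laminar family $\mathcal L$. The point $\xi$ belongs to

$$
Q=\{\zeta\in\operatorname{conv}(\mathcal F)\mid\lfloor\xi(A)\rfloor\le\zeta(A)\le\lceil\xi(A)\rceil\text{ for }A\in\mathcal L\}.
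$$

The polytope $Q$ is integral, by the standard matroid intersection argument. The matroid polytope is defined by nonnegativity and rank inequalities. At a vertex of $Q$, uncrossing shows that the tight rank inequalities are spanned by those of a chain. The vertex is therefore determined by equations with integer right-hand sides whose rows come from two laminar families: that chain, and $\mathcal L$ together with the singletons. The incidence matrix of a union of two laminar families is totally unimodular (Schrijver 2003, Theorem 41.11).

Decompose $\xi$ into vertices $\chi_T$ of $Q$. Each has the required counts. Summation by parts gives

$$
\Big|u(T\cap N_0)-\sum_{j\in N_0}u_j\xi_j\Big|=\Big|\sum_{i=1}^q(u_{(i)}-u_{(i+1)})\big(|T\cap A_i|-\xi(A_i)\big)\Big|\le u_{(1)}\le\Delta .\qquad∎
$$

### EC.1.6. Proof of Proposition 2

For a large product, $a_j\ge p$ implies $\delta^2wa_j\le u_j\le(1+\delta)\delta^2wa_j$. If $G$ is admissible with bucket $b$, then $bp\le a(G)<(b+1)p$ and $\delta^3a(G)\le2\delta$. Hence

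$$
b\delta w\le u(G)\le(b+3)\delta w.\tag{3}
$$

**Containment.** Let $T$ be at level $t$. It contains no excluded product. Its large part $G$ is admissible, since $\delta^2w\,a(G)\le u(G)<(1+\delta)w$. Subtracting (3) from $w\le U(T)<(1+\delta)w$ shows that its small part satisfies (1). Thus $\chi_T$ belongs to the cell, through the path of $G$ in the network or through the count vector of $G$.

**Narrowness.** Let $G$ be admissible with bucket $b$, and let $\zeta$ satisfy (1). Suppose a set $H$ of small products has weight within $\delta w$ of $\sum_{j\text{ small}}u_j\zeta_j$. Adding (1) and (3) gives

$$
(1-4\delta)w\le U(G\cup H)\le(1+5\delta)w.\tag{4}
$$

In the two network constructions, decompose the flow into paths and draw one path. It determines an admissible set $G$ and a group $g$ of the last layer, where $g=b$ or $g=(b,k)$. Apply Lemma 3 to $\zeta^g/f_g$, with $N_0$ the small products and $\Delta=\delta w$. Use the free matroid in the unconstrained case, and the constraint $|H|\le K-k$ in the cardinality case. Draw $H$ from the resulting decomposition. Then $G\cup H$ is feasible, satisfies (4), and has mean incidence vector $\xi$.

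In the matroid construction, it suffices to consider a point of one polytope in the union. Apply Lemma 3 with $N_0$ the small products. The other parts are the classes of equal rounded weight and the set of excluded products. Every set in the decomposition has the prescribed count vector and no excluded product, so it satisfies (4).

**Size.** The first network has $O(1+n_tp^2)$ nodes and arcs, and there are $O(p)$ copies of the small products. Recording the count multiplies both numbers by $O(p)$. For matroids, there are at most $(p^2+2)^{p+1}$ count vectors, and each polytope has size $O(\sigma+p^2)$. ∎

### EC.1.7. Proof of Proposition 3

An assortment at level $t$ has $u(T)<s$, so both polytopes are cells. Each enumerated set $G$ has at most $p+1$ members, which gives the size bounds.

**Plain cell.** Let $\xi$ be in the cell, and put $L=s/2+\sqrt{u_0s}$. The identity $(L-s/2)^2=u_0s$ gives

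$$
D:=u_0+s+\frac{u_0s}L=u_0+L+\frac{s^2}{4L}.
$$

Apply Lemma 2 to $(1,\xi)$. The first expression for $D$ gives $\|\mu\|\le D$. We always have $h_j\le L+u_j^2/(4L)$, and $u_j\le s$ whenever $\xi_j>0$. The second expression therefore gives $X(\mu)\le D\xi$.

Put $z=\sqrt{s/u_0}$. Then

$$
\frac D{u_0+s}=1+\frac2{(z+1)^2+2/z}.
$$

From $(z-3/4)^2\ge0$ we obtain

$$
(z+1)^2+\frac2z\ \ge\ \frac7{16}+\frac{7z}2+\frac2z\ \ge\ \frac7{16}+2\sqrt7\ >\ 5.72 .
$$

Thus $D\le1.35\,w_{t+1}$. The weights $\nu=\mu/(1.35\,w_{t+1})$ certify loss $1.35(1+\delta)$.

**Enumerated cell.** The conditions defining loss are preserved under convex combinations. We may therefore assume that $\xi$ lies in the face of one set $G$. Then $\xi=\mathbb E\chi_T$ for a random $T\in\mathcal F$ that consists of $G$ and small products, with $\mathbb Eu(T)\le s$.

Put $\tau=(u_0+4s)/3$, so that $\tau>s\ge u(G)$. Partition $T$ as follows. Start the first part with $G$, and add the small products one at a time. Close a part and begin a new one as soon as its weight reaches $\tau$. There are at most $1+u(T)/\tau$ parts. Each part $A$ is feasible and satisfies

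$$
U(A)\le u_0+\tau+\delta w_t\le\Big(\frac43+\delta\Big)w_{t+1}.
$$

Let $\mu_A$ be the probability that $A$ is a part. Then $Y(\mu)=\xi$ and $X(\mu)\le(\frac43+\delta)w_{t+1}\xi$. Also,

$$
\|\mu\|\le u_0+s+\frac{3u_0s}{u_0+4s}\le\frac43(u_0+s)=\frac43w_{t+1},
$$

where the second inequality is equivalent to $(u_0-2s)^2\ge0$. Dividing $\mu$ by $(\frac43+\delta)w_{t+1}$ proves the claim. ∎

### EC.1.8. Proof of Theorem 2

Since $\delta\le\epsilon/5$, the accuracies follow from Theorem 1, Propositions 2 and 3, and

$$
\frac1{1+5\delta}\ge1-5\delta\ge1-\epsilon,\qquad\frac1{1.35(1+\delta)}\ge0.74-\epsilon,\qquad\frac1{(\frac43+\delta)(1+\delta)}\ge\frac34-\epsilon .
$$

The online system has $O(p\log p)$ levels. We claim that $O(p\Lambda)$ levels suffice offline.

Number the products so that $u_1\le\dots\le u_n$, and let $U_j=u_0+u_1+\dots+u_j$. Given $T$ with $U(T)>u_0$, let $j$ be the least index with $U_j\ge U(T)$. Since $U(T)>U_{j-1}$, the set $T$ contains a product of index at least $j$. Therefore $2U(T)\ge U_{j-1}+u_j=U_j$.

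Hence every $U(T)$ lies in one of the $n+1$ intervals $[\max\{u_0,U_j/2\},U_j]$, $0\le j\le n$. Keep the levels that meet these intervals. Each interval meets $O(p)$ levels, and all the intervals lie in $[u_0,U(N)]$. This proves the claim.

Product $j$ is large at level $t$ only if $u_j/(1+\delta)<w_t<pu_j$. This holds for $O(p\log p)$ levels, so $\sum_tn_t=O(np\log p)$.

Now sum the cell sizes over the levels. For the online system, add $O(\sigma)$ for the variables $(v_0,v)$; in the first two rows of the table, $\sigma=O(n)$. This gives the stated bounds. All constructions are explicit, and all coefficients have bit length polynomial in $p$ and the input length. ∎

### EC.1.9. Proof of Theorem 3

We use Theorem 3.1 of Braun and Pokutta (2015), with their parameter equal to $1/2$.

> There is $c_0>0$ such that the following holds for all large even $q$. Suppose a polyhedron in the edge space of $K_q$ contains every perfect matching and satisfies $x(E[A])\le\frac{|A|-1}2+\frac14$ for every odd vertex set $A$. Then each of its extended formulations has size at least $2^{c_0q}$.

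**The instance.** Let $q$ be the largest even integer with $12q^44^q\epsilon\le1$. Then $q=\Theta(\log(1/\epsilon))$. The products are the $n=\binom q2$ edges on the vertices $0,\dots,q-1$. Set

$$
u_{\{a,b\}}=2^q+2^a+2^b,\qquad u_0=W:=\frac q2\,2^q+2^q-1\le q2^q .
$$

Every perfect matching has weight $W$. Conversely, suppose $u(S)=W$. Then $|S|\le q/2$. The $2|S|$ endpoint terms sum to a number congruent to $-1$ modulo $2^q$, which has at least $q$ binary ones. A sum of $2|S|$ powers of two has at most $2|S|$ binary ones, with equality only if the powers are distinct. Hence $S$ is a perfect matching.

**A slice of the relaxation.** Let $P$ be a linear relaxation of either set with accuracy $1-\epsilon$. Define

$$
Q=\Big\{x\Bigm| u^\top x=W,\ \ \Big(x,\frac1{2W},\frac x{2W}\Big)\in P\Big\}.
$$

The polyhedron $Q$ contains every perfect matching, and its size exceeds that of $P$ by $O(n)$.

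Let $x\in Q$ and $g(s)=s/(W+s)$. By accuracy, there is a random pair $T\subseteq S$ with $\mathbb E\chi_S=x$ and $\mathbb Eg(u(T))\ge(1-\epsilon)/2$. We have $\mathbb Eu(S)=W$ and the identity

$$
g(s)=\frac12+\frac{s-W}{4W}-\frac{(s-W)^2}{4W(W+s)}.
$$

Together they give

$$
\mathbb E\,u(S\setminus T)+\mathbb E\,\frac{(u(T)-W)^2}{W+u(T)}\le2\epsilon W .
$$

The weights are positive integers. The first term is therefore at least $\Pr(S\ne T)$, and the second is at least $\Pr(u(T)\ne W)/(2W+1)$. Thus $S$ fails to be a perfect matching with probability at most $2\epsilon W(2W+1)\le6\epsilon W^2$. For every odd $A$,

$$
x(E[A])\le\frac{|A|-1}2+6\epsilon W^2n\le\frac{|A|-1}2+\frac14 .
$$

By the cited theorem, $P$ has size at least $2^{c_0q}-O(q^2)$. This is at least $\epsilon^{-c}$ for a suitable $c>0$ and all small $\epsilon$. ∎

### EC.1.10. Proof of Theorem 4

We use Lemma 9 of Manurangsi (2017).

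> Assume the Small Set Expansion Hypothesis. For every $\eta>0$, given a bipartite graph with $q$ vertices on each side, it is NP-hard to distinguish two cases. **Yes:** there is a biclique with at least $(1/2-\eta)q$ vertices on each side. **No:** there is no biclique with at least $\eta q$ vertices on each side.

**The instance.** Fix a large integer $d$, depending only on $\rho$. Put $\beta=(3/4)^d$ and $\eta=\beta/(2d4^d)$.

Let $A$ and $B$ be the sets of $d$-tuples of left and right vertices, respectively. The products are $A\cup B$. Declare $a\prec b$ when $a_i$ and $b_i$ are nonadjacent for every $i$. This defines a partial order of height at most two. With $k=\lceil q/4\rceil^d$, set

$$
u_0=1,\qquad u_a=\beta/|A|\quad(a\in A),\qquad u_b=1/(2k)\quad(b\in B).
$$

For an antichain $T$, write $\alpha=|T\cap A|/|A|$ and $s=u(T\cap B)$.

**The Yes case.** Let $(V_1,V_2)$ be the biclique. Both sides have at least $q/4$ vertices. Take all tuples in $A$ with some coordinate in $V_1$, together with any $k$ tuples from $V_2^d$. This is an antichain with

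$$
\alpha\ge1-\beta,\qquad s=\tfrac12,\qquad U(T)\le\tfrac32+\beta.\tag{5}
$$

**The No case.** We claim that any subsets of $A$ and $B$ that both have density at least $d\eta$ contain a comparable pair. We use induction on the tuple length, with $\eta$ fixed. For length one, the claim is the No condition.

For length $d>1$, consider in each subset the first coordinates whose fibers have density at least $(d-1)\eta$. These coordinates have density at least $\eta$. Hence some two of them, one from each side, are nonadjacent. Applying the induction hypothesis to their fibers proves the claim.

Every antichain thus has density below $d\eta$ in $A$ or in $B$. Since $|B|/k\le4^d$, it satisfies

$$
\alpha\le\beta\qquad\text{or}\qquad s\le\beta/4.\tag{6}
$$

**Part (a).** Consider the linear function

$$
f_\rho=\rho\Big(\frac1{|A|}\sum_{a\in A}y_a+4\sum_{b\in B}u_by_b\Big)-\sum_{b\in B}u_bx_b .
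$$

If $P$ is a relaxation of $\mathcal B^\le$ with accuracy $\rho$, then

$$
\max_{\mathcal B^\le}f_\rho\le\max_Pf_\rho\le\max_{\mathcal B^\le}f_1 .
$$

On $\mathcal B^\le$ we have $f_1\le\alpha+4s/(1+s)-s$. Also, $4s/(1+s)-s\le\min\{1,4s\}$ for all $s\ge0$. In the No case, (6) therefore gives $\max_Pf_\rho\le1+\beta$. In the Yes case, (5) with $S=T$ gives

$$
\max_Pf_\rho\ge\rho\,\frac{3-\beta}{3/2+\beta}-\frac12 .
$$

As $d\to\infty$, these two bounds tend to $1$ and $2\rho-\frac12$. For $\rho>3/4$ and a sufficiently large constant $d$, one linear program distinguishes the cases.

**Part (b).** Use instead

$$
g_\rho=\rho\sum_{b\in B}u_by_b+\frac1{|A|}\sum_{a\in A}x_a .
$$

If $P$ is a relaxation of $\mathcal B$ with accuracy $\rho$, then $\max_{\mathcal B}g_\rho\le\max_Pg_\rho\le\max_{\mathcal B}g_1$. On $\mathcal B$ we have $g_1\le\alpha+s/(1+s)$.

In the No case, (6) gives $\max_Pg_\rho\le1+\beta$. In the Yes case, (5) gives $\max_Pg_\rho\ge1-\beta+\rho/(3+2\beta)$. For any $\rho>0$, a sufficiently large constant $d$ again separates the cases. ∎
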